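# A short proof of the LASSO limit theory for predictive regression with cointegration

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koo, Anderson, Seo and Yao give a convergence rate for the LASSO in a predictive regression with finitely many cointegrated predictors and a growing number $p$ of stationary ones. They also give a limit law for the estimated cointegrating vector. We prove both results by a simpler route, under their mixing, tail and dimension conditions, orthogonality of the errors, and a corrected compatibility condition. A linear change of coordinates reduces the limit law to one linear equation and puts it in closed form. The only non-elementary results we import are Davydov's covariance inequality and the classical fixed-dimensional limit theorem for integrated regressors. With $s_0$ nonzero coefficients and $n$ observations, the rate for the normalized cointegrating vector assumes $s_0\ln p=o(\sqrt n)$. The limit law assumes cointegrating rank one and $s_0(\ln p)^{5/2}\ln n=o(\sqrt n)$. The original statement omits a sparsity condition, and we show that it can fail when $s_0\sim\sqrt n$.

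*Keywords:* predictive regression, cointegration, LASSO, strong mixing

*JEL:* C13, C22

## 1 Introduction

This paper concerns the two main results of Koo, Anderson, Seo and Yao (2020), henceforth KASY.[^1] Their Proposition 1 bounds the $\ell_1$ error of the LASSO when some predictors are cointegrated. Their Proposition 2 identifies the limit law of the estimated cointegrating vector as the minimizer of a random quadratic over a possibly nonconvex cone.

[^1]: Numbering and comments refer to the working-paper version, whose proofs are in its Appendix A. We have not compared it with the journal version.

The original argument is long for two reasons. First, it writes the coefficient on the integrated predictors as a length times a point of the $\ell_1$ sphere. The limit law then needs a refined rate, weak convergence of a criterion process, and an argmax theorem under a nonlinear constraint. Second, it bounds the cross products of integrated and stationary predictors by martingale approximation, truncation, Azuma's inequality and the Bernstein inequality of Merlevède, Peligrad and Rio (2011).

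We use none of these steps. We split the coefficient linearly, along the cointegrating vector and the hyperplane orthogonal to its sign vector. The first-order condition is then linear up to a negligible error, and the cone appears only when we normalize at the end. The cross products are bounded in a few lines by halving the sample repeatedly. The bound on the score, where KASY again use the Bernstein inequality, is proved directly from moments.

The original statements cannot be taken word for word. The printed compatibility condition holds for no design, and the printed drift in the limit law omits one lag. Once compatibility is repaired, the limit law is false without a restriction on sparsity. We therefore prove the results with the corrections listed in Remark 1. Our sparsity restriction is weaker than the one the original argument needs, it is necessary up to logarithmic factors, and it allows $p$ to grow faster than any power of $n$.

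Section 2 reviews related work and Section 3 sets up the model. Section 4 states the results, Section 5 shows why sparsity is needed, and Section 6 concludes. The assumptions and the proofs of the propositions are in Appendix A.

## 2 Relevant literature

The estimator and the form of both results are due to KASY. Lee, Shi and Gao (2022) study LASSO methods with mixed roots in fixed dimension. They separate stationary from trending directions by a rotation, as is customary in cointegration analysis. Our coordinates are a version of that device, chosen to fit the penalty.

Mei and Shi (2024) allow many unit roots and derive rates from restricted eigenvalue bounds, using the same Bernstein inequality and Gaussian coupling. Chen, Liao, Mei and Shi (2026) show that the standardized LASSO can be inconsistent under cointegration and turn to concave penalties. Here the penalty is not standardized and the number of integrated predictors is fixed. We know of no other proof of KASY's limit law with $p\to\infty$.

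The individual techniques are known. The cone argument for the rate is that of Bickel, Ritov and Tsybakov (2009) and Bühlmann and van de Geer (2011), and KASY use it too. Lemma 1 is a case of the moment inequalities of Rio (2000) and Dedecker and Doukhan (2003). Our proof of it uses their telescoping idea (see also Dedecker and Merlevède, 2015) and the smoothness of the squared $L^r$ norm (Pinelis, 1994). The halving in Lemma 2 is the device behind the Rademacher–Menshov inequality, and Lemma 3 uses Bernstein's blocks.

## 3 Econometric framework: Predictive regression

The model is
$$
y_t=x_{t-1}'\beta^0+z_{t-1}'\boldsymbol\alpha^0+u_t,\qquad t=1,\dots,n. \tag{1}
$$
The vector $x_t\in\mathbb R^k$ is integrated, with increments $\varepsilon_t=x_t-x_{t-1}$ and fixed $k\ge2$. The vector $z_t\in\mathbb R^p$ is $I(0)$. Both $z_t$ and $\boldsymbol\alpha^0$ may depend on $n$, and $p\to\infty$.

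Write $\beta^0=c_0\delta_0$ with $c_0>0$ and $\|\delta_0\|_1=1$, where $\delta_0$ is a cointegrating vector. The $I(0)$ variables are collected in
$$
g_t=(\delta_0'x_t,\;z_t')'\in\mathbb R^{p+1}.
$$
The matrices $X,Z,G$ have rows $x_{t-1}',z_{t-1}',g_{t-1}'$, and $Y,\mathbf u$ stack $y_t,u_t$.

## 4 LASSO estimation in linear coordinates

Let $\lambda\asymp\ln p/\sqrt n$, and let $(\hat\beta,\hat{\boldsymbol\alpha})$ be any minimizer of
$$
\|Y-X\beta-Z\boldsymbol\alpha\|_2^2/n+\lambda(\|\beta\|_1+\|\boldsymbol\alpha\|_1). \tag{2}
$$
Following KASY, put $\hat c=\|\hat\beta\|_1$, $\hat\delta=\hat\beta/\hat c$ and $\hat\theta=(\sqrt n\,\hat\delta',\hat c,\hat{\boldsymbol\alpha}')'$. Define $\theta^0$ in the same way from the true values, and let $s_0$ be the number of its nonzero entries.

Let $\sigma=\operatorname{sgn}(\delta_0)$ and $H=\{b\in\mathbb R^k:\sigma'b=0\}$. Since $\sigma'\delta_0=1$, there is a unique decomposition
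$$
\hat\beta=\hat a\,\delta_0+c_0\hat b,\qquad \hat a=\sigma'\hat\beta,\qquad \hat b\in H.
$$
Define
$$
\hat d=\begin{pmatrix}\hat a-c_0\\ \hat{\boldsymbol\alpha}-\boldsymbol\alpha^0\end{pmatrix},\qquad
\hat h=\begin{pmatrix}\sqrt n\,\hat b\\ \hat d\end{pmatrix},\qquad
D=\Big(\frac{c_0X}{\sqrt n},\;G\Big).
$$
The residual is linear in these coordinates, and the penalty on $\hat\beta$ dominates $|\hat a|$:
$$
Y-X\hat\beta-Z\hat{\boldsymbol\alpha}=\mathbf u-D\hat h,\qquad \|\hat\beta\|_1\ge|\hat a|. \tag{3}
$$

To return to $\hat\delta$, set
$$
\nu(b)=\sum_{j:\,\delta_{0j}=0}|b_j|,\qquad F(b)=b-\nu(b)\delta_0 .
$$
Suppose that $\hat\beta_j$ has the sign of $\delta_{0j}$ whenever $\delta_{0j}\neq0$. Then $\hat c=\hat a+c_0\nu(\hat b)$, and we have the exact identity
$$
\hat\delta-\delta_0=(c_0/\hat c)\,F(\hat b). \tag{4}
$$

### 4.1 Consistency and rate of convergence

**Proposition 1.** *Under **A1**–**A3** in Appendix A,*
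$$
\|\hat h\|_1+|\hat c-c_0|=O_p\Big(\frac{s_0\ln p}{\sqrt n}\Big).
$$
*If $s_0\ln p/\sqrt n\to0$, then also*
$$
\|\hat\theta-\theta^0\|_1=O_p\Big(\frac{s_0\ln p}{\sqrt n}\Big). \tag{5}
$$

**Proof.** See Appendix A. ∎

The condition for (5) says only that the bound tends to zero. It keeps $\hat\beta$ near $\beta^0$ and so away from the origin, where $\hat\delta$ is undefined. Remark 2 removes it under the form of compatibility that KASY's proof invokes.

### 4.2 Limit law of the estimated cointegrating vector

Let $(\mathscr W',\mathscr U)'$ be the Brownian limit of the normalized partial sums of $(\varepsilon_t',u_t)'$. Put
$$
M=\int_0^1\mathscr W\mathscr W'\,dr,\qquad R=\int_0^1\mathscr W\,d\mathscr U+\Lambda,\qquad
\Lambda=\lim_{n\to\infty}\frac1n\sum_{1\le s<t\le n}E(\varepsilon_su_t),
$$
and let $\mathcal D(b)=-2c_0\,b'R+c_0^2\,b'Mb$.

**Proposition 2.** *Under **A1**–**A4** in Appendix A,*
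$$
n(\hat\delta-\delta_0)\xrightarrow{d}\underset{b:\ \operatorname{sgn}(\delta_0)'b=-\nu(b)}{\arg\min}\ \mathcal D(b). \tag{6}
$$
*The minimizer is almost surely unique. It equals $F(\xi)$, where*
$$
\xi=c_0^{-1}\Pi(\Pi'M\Pi)^{-1}\Pi'R
$$
*and the columns of $\Pi$ are any basis of $H$.*

**Proof.** See Appendix A. ∎

Display (6) is KASY's (7). The closed form shows that no constrained optimization is needed to simulate it.

## 5 Why sparsity is needed

The following design satisfies **A1**–**A3** and **A4**(a) with $s_0\sim\sqrt n$, yet (6) fails. It is not used in the proofs of the propositions.

Let $p=\lfloor\sqrt n\rfloor$, and let $u_t,v_t,w_t,e_{t1},\dots,e_{tp}$ be independent random signs. With $r_t=v_1+\dots+v_t$, set
$$
x_t=(w_t+r_t,\;w_t-r_t)',\qquad z_{t-1,j}=(1+u_t)e_{tj}/\sqrt2 .
$$
Take $\beta^0=(\tfrac12,\tfrac12)'$ and $\boldsymbol\alpha^0=(1,\dots,1)'$. The sequence $(\varepsilon_t,u_t,g_{t-1})$ is 1-dependent with bounded coordinates, $E(g_{t-1}u_t)=0$, and $\Lambda=0$. For $\beta=(a+\eta,\,a-\eta)'/2$ we have $x_t'\beta=aw_t+\eta r_t$ and $\|\beta\|_1=\max(|a|,|\eta|)$.

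Let $\mathbf r$ stack the $r_{t-1}$, and let $B$ be the Brownian limit of $r_t$. Put $Q=(\mathbf r/\sqrt n,G)$ and $m_n=\mathbf r'\mathbf r/n^2$, so that $m_n\to_d\int B^2$.

The rows of $G$ are independent and isotropic, with bounded sub-Gaussian norm. For such a matrix with $p\le n$, the operator norm of $G'G/n-I$ is $O_p(\sqrt{p/n})$ (Vershynin, 2018, Theorem 4.6.1). Also $E\|G'\mathbf r/n\|_2^2=O(p)$. Hence
$$
Q'Q/n=\operatorname{diag}(m_n,I)+O_p(n^{-1/4})
$$
in operator norm, which gives **A2**.

Write $\iota$ for a vector of ones. In the region where $a>|\eta|$ and all $\boldsymbol\alpha_j>0$, the first-order conditions are
$$
(Q'Q/n)\,(\sqrt n\,\hat\eta,\;\hat d')'=Q'\mathbf u/n-(\lambda/2)(0,\iota')'.
$$
The solution has Euclidean norm $O_p(\lambda\sqrt p)=o_p(1)$. With probability tending to one it therefore lies in that region and is the unique LASSO solution.

The lower rows give $\hat d=G'\mathbf u/n-\lambda\iota/2+O_p(\lambda)$ in Euclidean norm. Substitute this into the first row. Since $\mathbf r'G\iota/n$ and $\|G'\mathbf r/n\|_2$ are $O_p(\sqrt p)$,
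$$
m_n\,n\hat\eta=\frac{\mathbf r'\mathbf u}{n}-\frac1{n^2}\sum_{s,t}r_{s-1}\,g_{s-1}'g_{t-1}\,u_t+o_p(1).
$$
In the normalized double sum, the terms with $s\ne t$ have mean zero and total variance $O(p/n)$. Because $\|g_{t-1}\|_2^2u_t=p+(p+1)u_t$, the diagonal terms contribute $pn^{-2}\sum_tr_{t-1}+o_p(1)$. Thus
$$
n\hat\eta\xrightarrow{d}\frac{\int B\,d\mathscr U-\int B}{\int B^2},\qquad
\hat\delta-\delta_0=\frac{\hat\eta}{2\hat a}\,(1,-1)',\qquad \hat a\to_p1 .
$$

Formula (6) would instead give $\int B\,d\mathscr U/\int B^2$. Given $B$, the two limits are normal with the same variance. One has mean zero and the other almost surely does not. They therefore assign different probabilities to $[-1,1]$.

## 6 Conclusion

Under **A1**–**A3**, and provided that it tends to zero, KASY's rate follows from the standard LASSO argument in linear coordinates. Adding **A4** gives their limit law from a single first-order condition. The sparsity bound in **A4** cannot be relaxed to $s_0=O(\sqrt n)$. We do not determine the best logarithmic factors.

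## References

Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009), 'Simultaneous analysis of Lasso and Dantzig selector', *Annals of Statistics* **37**, 1705–1732.

Bühlmann, P. and van de Geer, S. (2011), *Statistics for High-Dimensional Data*, Springer.

Chen, H., Liao, C., Mei, Z. and Shi, Z. (2026), 'Cointegrated regressors: Where folded concave penalties go beyond LASSO', arXiv:2610.14617.

Dedecker, J. and Doukhan, P. (2003), 'A new covariance inequality and applications', *Stochastic Processes and their Applications* **106**, 63–80.

Dedecker, J. and Merlevède, F. (2015), 'Moment bounds for dependent sequences in smooth Banach spaces', *Stochastic Processes and their Applications* **125**, 3401–3429.

Hall, P. and Heyde, C. C. (1980), *Martingale Limit Theory and Its Application*, Academic Press.

Hansen, B. E. (1992), 'Convergence to stochastic integrals for dependent heterogeneous processes', *Econometric Theory* **8**, 489–500.

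Koo, B., Anderson, H. M., Seo, M. H. and Yao, W. (2020), 'High-dimensional predictive regression in the presence of cointegration', *Journal of Econometrics* **219**, 456–477.

Lee, J. H., Shi, Z. and Gao, Z. (2022), 'On LASSO for predictive regression', *Journal of Econometrics* **229**, 322–349.

Mei, Z. and Shi, Z. (2024), 'On LASSO for high dimensional predictive regression', *Journal of Econometrics* **242**, 105809.

Merlevède, F., Peligrad, M. and Rio, E. (2011), 'A Bernstein type inequality and moderate deviations for weakly dependent sequences', *Probability Theory and Related Fields* **151**, 435–474.

Pinelis, I. (1994), 'Optimum bounds for the distributions of martingales in Banach spaces', *Annals of Probability* **22**, 1679–1706.

Rio, E. (2000), *Théorie asymptotique des processus aléatoires faiblement dépendants*, Springer.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

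## A Proofs

Let $S$ consist of the first $k+1$ coordinates of $\hat h$ and those that correspond to the support of $\boldsymbol\alpha^0$.

**Assumptions**

**A1** The vector $\beta^0\neq0$ is fixed, $x_0=O_p(1)$, and $E(g_{t-1}u_t)=0$. The limits $\Lambda$ and $\Omega=\lim n^{-1}\operatorname{Var}\sum_{t\le n}(\varepsilon_t',u_t)'$ exist.

**A2** There are $\phi_n\geq0$, possibly random, with $1/\phi_n=O_p(1)$, such that
$$
\phi_n^2\,\|h_S\|_1^2\le s_0\,\|Dh\|_2^2/n
$$
for every $h$ whose first $k$ coordinates form a vector in $H$ and which satisfies $\|h_{S^c}\|_1\le3\|h_S\|_1$.

**A3** There are constants $c_1,c_2,\gamma_1>0$ and $\gamma_2>1$ with the following properties, uniformly in $n$ and $j$. The sequence $(\varepsilon_t,u_t,g_{t-1,j})_{t\ge1}$ is centered and strongly mixing, with $\alpha(m)\le\exp(-c_1m^{\gamma_1})$. Each of its coordinates $\zeta$ satisfies $P(|\zeta|>s)\le\exp\{1-(s/c_2)^{\gamma_2}\}$. Moreover $\gamma=(\gamma_1^{-1}+\gamma_2^{-1})^{-1}<1$, $p\to\infty$, and
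$$
\ln p=O(n^\kappa),\qquad \kappa=\gamma_1\wedge\{1-2\gamma_1(1-\gamma)/\gamma\}.
$$

**A4** (a) The null space of $\operatorname{Var}\mathscr W(1)$ is spanned by $\delta_0$. (b) $s_0(\ln p)^{5/2}\ln n=o(\sqrt n)$.

**Remark 1.** These assumptions differ from KASY's as follows.

1. *Implicit conditions.* KASY apply their maximal inequality to the products $g_{t-1,j}u_t$ and use Hansen's theorem. This presupposes orthogonality, joint mixing, tail control of the errors and the cointegrating residual, and existence of the limits. We state these conditions, reading $u_t$ as $I(0)$. We do not need a compact parameter space.

2. *Compatibility.* KASY omit the restriction to $H$. Their inequality then fails for every sample, because $h=(\sqrt n\,\delta_0'/c_0,\,-1,\,0')'$ is supported on the active set and has $Dh=0$. Restricting to $H$ removes this redundant direction. The set $S$ is the set $S_*$ in their proof. We also allow $\phi_n$ to be random.

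3. *Rank.* If **A4**(a) fails, $\mathcal D$ is affine along a further direction, and (6) has no unique minimizer.

4. *Sparsity.* KASY state their Proposition 2 without a sparsity condition, and Section 5 shows that one is needed. Their own A4 demands that a divergent sequence be $o(n^{-3/2})$, and the example satisfies it if the exponent is changed to $+3/2$. Their cross-product bound is $O_p((n\vee p)^{1+\epsilon})$ for polynomial $p$. It controls the relevant term only when $s_0\lambda(n\vee p)^{1+\epsilon}/n$ is bounded, and this implies **A4**(b).

5. *Drift.* Their printed $\Lambda$ omits the terms $E(\varepsilon_{t-1}u_t)$. Ours is the drift in the theorem they invoke. The two agree when those terms average to zero.

We use two classical results.

**Davydov's inequality** (Hall and Heyde, 1980, Corollary A.2). Let $U$ and $V$ be measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$. If $a,b>1$ and $1/a+1/b<1$, then
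$$
|\operatorname{Cov}(U,V)|\le8\,\alpha^{1-1/a-1/b}\,(E|U|^a)^{1/a}(E|V|^b)^{1/b}.
$$

**Convergence to stochastic integrals** (Hansen, 1992, Theorems 2.1 and 4.1). Let $(\varepsilon_t,u_t)$ be centered, bounded in $L^a$, and strongly mixing of size $-ab/(a-b)$ for some $a>b>2$. Suppose that $\Omega$ and $\Lambda$ exist. Then the normalized partial sums converge weakly to a Brownian motion with variance $\Omega$, jointly with $n^{-1}\sum_{s<t}\varepsilon_su_t\to_dR$.

Under **A1** and **A3**, continuous mapping therefore gives
$$
(M_n,R_n):=(X'X/n^2,\;X'\mathbf u/n)\xrightarrow{d}(M,R). \tag{7}
$$

### A.1 Propositions

**Proof of Proposition 1.** By (7), the first $k$ entries of $D'\mathbf u/n$ are $O_p(n^{-1/2})=o_p(\lambda)$. By Lemma 3, the others are uniformly $o_p(\lambda)$. We may therefore work on the event $\|D'\mathbf u/n\|_\infty\le\lambda/4$.

By (3) and the triangle inequality,
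$$
\|\hat\beta\|_1+\|\hat{\boldsymbol\alpha}\|_1\ \ge\ |\hat a|+\|\hat{\boldsymbol\alpha}\|_1\ \ge\ c_0+\|\boldsymbol\alpha^0\|_1-\|\hat h_S\|_1+\|\hat h_{S^c}\|_1 .
$$
Comparing (2) at the estimator and at the true value gives
$$
\frac{\|D\hat h\|_2^2}{n}\le\frac\lambda2\|\hat h\|_1+\lambda\|\hat h_S\|_1-\lambda\|\hat h_{S^c}\|_1
=\frac\lambda2\big(3\|\hat h_S\|_1-\|\hat h_{S^c}\|_1\big).
$$
Thus **A2** applies to $\hat h$, and $\phi_n^2\|\hat h_S\|_1^2\le\frac32s_0\lambda\|\hat h_S\|_1$. Hence
$$
\|\hat h\|_1\le4\|\hat h_S\|_1\le6s_0\lambda/\phi_n^2 .
$$
The first claim follows, since $|\hat c-c_0|\le\|\hat\beta-\beta^0\|_1\le|\hat a-c_0|+c_0\|\hat b\|_1$.

If $s_0\lambda\to0$, then $\hat\beta\to_p\beta^0$, so (4) holds with probability tending to one. As $\|F(b)\|_1\le2\|b\|_1$, we obtain (5). ∎

**Remark 2.** KASY's proof applies compatibility to the vector $\hat\theta-\theta^0$, with $\hat c$ in place of $c_0$ in $D$, and assumes $\hat c$ bounded. If that is granted, the two relations in (3) hold with $\hat h=\hat\theta-\theta^0$ and $\hat a=\hat c$. The argument above then gives (5) directly, with no condition on $s_0$.

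**Proof of Proposition 2.** The first-order condition for $\beta$ in (2) is $\|X'(\mathbf u-D\hat h)/n\|_\infty\le\lambda/2$. Equivalently,
$$
c_0M_n\,(n\hat b)=R_n-X'G\hat d/n+O(\lambda).
$$
By Lemma 2, Proposition 1 and **A4**(b),
$$
\|X'G\hat d/n\|_\infty=O_p\big(s_0\lambda(\ln p)^{3/2}\ln n\big)=o_p(1).
$$
Since $\lambda\to0$ as well, $c_0M_n(n\hat b)=R_n+o_p(1)$.

By **A4**(a) and $\delta_0\notin H$, the Brownian motion $\Pi'\mathscr W$ is nondegenerate. Hence $\Pi'M\Pi$ is almost surely positive definite. Multiply the last equation by $\Pi'$ and use $\hat b\in H$ and (7). This gives $n\hat b\to_d\xi$. The map $F$ is continuous and positively homogeneous, so (4) yields
$$
n(\hat\delta-\delta_0)=(c_0/\hat c)\,F(n\hat b)+o_p(1)\xrightarrow{d}F(\xi).
$$

It remains to identify $F(\xi)$. We have $M\delta_0=0$ by **A4**(a). We also have $\delta_0'R=0$, because $\delta_0'R_n$ is the first entry of $G'\mathbf u/n$ and tends to zero by Lemma 3. So $\mathcal D$ is constant along every line parallel to $\delta_0$.

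For $b\in H$ we have $\sigma'(b+t\delta_0)=t$ and $\nu(b+t\delta_0)=\nu(b)$. The line $b+\mathbb R\delta_0$ therefore meets the constraint set in (6) exactly once, at $F(b)$. Thus $F$ maps $H$ bijectively onto that set and preserves $\mathcal D$. Since $\xi$ is the unique minimizer of $\mathcal D$ on $H$, the unique minimizer in (6) is $F(\xi)$. ∎

### A.2 Lemmata

From now on, $\|\cdot\|_r$ is the $L^r$ norm of a scalar random variable, and $C$ denotes constants that depend only on those in **A3**. The tail bound gives $\|\zeta\|_r\le Cr^{1/\gamma_2}$ for every coordinate $\zeta$ in **A3**.

Let $q$ be the smallest even integer with $q\ge\ln(p+1)$. For any random variables $A_1,\dots,A_{p+1}$,
$$
\big\|\max_j|A_j|\big\|_q\le(p+1)^{1/q}\max_j\|A_j\|_q\le e\max_j\|A_j\|_q. \tag{8}
$$

Put $\rho=1/\gamma_1+2/\gamma_2-1$. Since $\gamma<1$, we have $\rho>0$ and $\kappa=\gamma_1(1-\rho)<1$. Since $p\to\infty$, we have $\kappa>0$ and hence $\rho<1$. The dimension condition enters only through
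$$
q^{1/\gamma_1+\rho}=O\big(n^{1-\rho(1-\kappa)}\big),\qquad \rho(1-\kappa)>0. \tag{9}
$$

**Lemma 1.** *Let $\{\zeta_t\}$ be centered, with mixing coefficients as in **A3**. For every $r\ge2$ and every interval $J$ of integers,*
$$
\Big\|\sum_{t\in J}\zeta_t\Big\|_r\le C\,r^{(1+1/\gamma_1)/2}\,|J|^{1/2}\,\sup_t\|\zeta_t\|_{2r}.
$$
*In particular, the bound is $Cr^{1+\rho/2}|J|^{1/2}$ for each coordinate in **A3**.*

**Proof.** The convex function $\Phi(f)=\|f\|_r^2$ has derivative $h\mapsto2E[h\,\psi(f)]$, where $\psi(f)=\|f\|_r^{2-r}|f|^{r-2}f$ and $\psi(0)=0$. For $f\neq0$, differentiation and Hölder's inequality give
$$
0\le\Phi''(f)[h,h]\le2(r-1)\|f\|_r^{2-r}E\big(|f|^{r-2}h^2\big)\le2r\|h\|_r^2 .
$$
By the Cauchy–Schwarz inequality for this form, $|\Phi''(f)[h,\tilde h]|\le2r\|h\|_r\|\tilde h\|_r$. Integrating along a segment, and using the continuity of $\psi$ at $0$, we get
$$
\|\psi(f)-\psi(\tilde f)\|_{r/(r-1)}\le r\|f-\tilde f\|_r .
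$$

Take $J=\{1,\dots,|J|\}$, $T_t=\zeta_1+\dots+\zeta_t$ and $\mu=\sup_t\|\zeta_t\|_{2r}$. By convexity and telescoping,
$$
\Phi(T_t)-\Phi(T_{t-1})\le2E[\zeta_t\psi(T_t)]=2\sum_{s\le t}E\big[\zeta_t\{\psi(T_s)-\psi(T_{s-1})\}\big].
$$
The term in braces depends only on $\zeta_1,\dots,\zeta_s$ and has $L^{r/(r-1)}$ norm at most $r\mu$. Apply Davydov's inequality for $s<t$ and Hölder's inequality for $s=t$. The right side is then at most
$$
16r\mu^2\sum_{m\ge0}\exp\{-c_1m^{\gamma_1}/(2r)\}\le Cr^{1+1/\gamma_1}\mu^2 .
$$
Summing over $t$ completes the proof. ∎

**Lemma 2.** *Under **A1** and **A3**, $\max_{i,j}|(X'G)_{ij}|=O_p\big(n(\ln p)^{3/2}\ln n\big)$.*

**Proof.** Fix $i$. For an interval $J$, write $\varepsilon(J)=\sum_{t\in J}\varepsilon_{ti}$ and $g_j(J)=\sum_{t\in J}g_{t-1,j}$. By Lemma 1 and (8),
$$
\|\varepsilon(J)\|_2\le C|J|^{1/2},\qquad \big\|\max_j|g_j(J)|\big\|_2\le Cq^{3/2}|J|^{1/2}.
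$$
Cut $\{1,\dots,n\}$ into two nearly equal halves, cut each half again, and continue down to single points. Let $J^-$ and $J^+$ be the left and right halves of an interval $J$ that is cut. Each pair $s<t$ is separated by exactly one cut, so
$$
(X'G)_{ij}=x_{0i}\,g_j(\{1,\dots,n\})+\sum_J\varepsilon(J^-)\,g_j(J^+).
$$
The first term is $O_p(q^{3/2}\sqrt n)$, uniformly in $j$. There are $\lceil\log_2n\rceil$ rounds of cuts, and the intervals cut in one round are disjoint. By the Cauchy–Schwarz inequality,
$$
E\max_j\Big|\sum_J\varepsilon(J^-)g_j(J^+)\Big|\le Cq^{3/2}\sum_J|J|\le Cq^{3/2}\,n\lceil\log_2n\rceil .\qquad∎
$$

**Lemma 3.** *Under **A1** and **A3**, $\max_j|(G'\mathbf u)_j|=o_p(\sqrt n\ln p)$.*

**Proof.** Let $\bar u_t=u_t1\{|u_t|\le\ln n\}$. Since $\gamma_2>1$, $\sup_tP(|u_t|>\ln n)$ decays faster than any power of $n$. Hence $\bar u_t=u_t$ for all $t\le n$ with probability tending to one. Orthogonality and the Cauchy–Schwarz inequality also give $n\sup_{t,j}|E(g_{t-1,j}\bar u_t)|\to0$. We may therefore replace the summands by
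$$
\zeta_t=g_{t-1,j}\bar u_t-E(g_{t-1,j}\bar u_t),\qquad\text{for which}\qquad \|\zeta_t\|_{2r}\le Cr^{1/\gamma_2}\min(r,\ln n).
$$

Split the sample into consecutive blocks of length $m=\lceil(q\ln^2n)^{1/\gamma_1}\rceil$, the last possibly shorter. By (9), $mq^\rho\ln^2n=o(n)$. Let $B_1,\dots,B_N$ be the sums of $\zeta_t$ over the odd blocks, and let $T=\sum_iB_i$. The even blocks are treated in the same way. By (8), it suffices to prove $\|T\|_q=o(q\sqrt n)$ uniformly in $j$. Lemma 1 gives
$$
\|B_i\|_r\le C\sqrt m\;r^{1+\rho/2}\min(r,\ln n),\qquad r\ge2. \tag{10}
$$
In particular, $\|B_i\|_{2q}\le n^3$ for large $n$.

Expand $T^q$ into $N^q$ monomials $\prod_iB_i^{r_i}$ of degree $q$. Split off one block at a time by Davydov's inequality, giving a factor of degree $\ell$ the exponent $2q/\ell$. With Hölder's inequality this shows that
$$
\Big|E\prod_iB_i^{r_i}-\prod_iEB_i^{r_i}\Big|\le8q\,\alpha(m)^{1/2}n^{3q}.
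$$
The total error is at most $8q\,n^{4q}\exp(-c_1q\ln^2n/2)$, which is below one for large $n$.

The sum of the factorized terms is $q!$ times the coefficient of $\tau^q$ in $\prod_i\sum_{r=0}^q\tau^rEB_i^r/r!$. Since $EB_i=0$, for every $\tau>0$ we get
$$
ET^q\le1+q!\,\tau^{-q}\prod_{i=1}^N\Big(1+\sum_{r=2}^q\frac{\tau^rE|B_i|^r}{r!}\Big).
$$

Fix $K>0$ and take $\tau=K/\sqrt n$. By (10) and $r!\ge(r/e)^r$, the $r$th term of the inner sum is at most $a_r^r$, where
$$
a_r=C\tau\sqrt m\;r^{\rho/2}\min(r,\ln n).
$$
Since $mq^\rho\ln^2n=o(n)$, for large $n$ we have $a_r\le\frac12$ for all $r\le q$. Then $a_r^r\le2^{2-r}a_r^2\le C\tau^2m\,r^32^{-r}$, so the inner sum is at most $C\tau^2m$. As $mN\le2n$, the product is at most $e^{CK^2}$. Therefore
$$
\|T\|_q\le1+K^{-1}e^{CK^2/q}\,q\sqrt n .
$$
Let $n\to\infty$, so that $q\to\infty$, and then let $K\to\infty$. ∎
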